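\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Complexity of Weighted Nuclear Norm Structure from Motion with Complete Tracks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Complexity of Weighted Nuclear Norm Structure from Motion}
\institute{}
\maketitle

\begin{abstract}
The pseudo object space error (pOSE) blends a perspective and an affine residual using a parameter $\eta$. Together with a bilinear form of the weighted nuclear norm it gives a smooth objective for rigid and non-rigid structure from motion, on which local methods work well. The usual reason for such objectives to be intractable is missing data. We ask whether the global minimum can be computed when every point is seen in every image.

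The answer depends on $\eta$. For every fixed $0<\eta<1$ the problem is strongly NP-hard, already with one basis shape and known rotations. So is rank four projective factorization with the original pOSE objective. For orthographic cameras, $\eta=1$, an instance of size $L$ with $K$ basis shapes and known rotations can be solved in time $L^{O(K^2)}$, whatever the noise and the camera path. The exponent $K^2$ is optimal under the Exponential Time Hypothesis. All of these results hold for every choice of non-negative weights.
\end{abstract}

\section{Introduction}
Consider reconstruction problems of the form
\begin{equation}
\min\ \sum_i a_i\frac{\|B_i\|^2+\|C_i\|^2}{2}+\ell(X),
\label{eq:obj}
\end{equation}
where $a_i\geq 0$, the vectors $B_i,C_i$ are the columns of two factors that parameterize $X$, and
\begin{equation}
\ell(X)=\sum_{f=1}^F\sum_{j=1}^P (1-\eta)\|x_{fj}-z_{fj}m_{fj}\|^2+\eta\|x_{fj}-m_{fj}\|^2
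\label{eq:pose}
\end{equation}
is the pseudo object space error of Hong and Zach \cite{pose}. Here $m_{fj}\in\R^2$ is the observation of point $j$ in frame $f$, and $(x_{fj},z_{fj})\in\R^2\times\R$ is column $j$ of the block $X_f\in\R^{3\times P}$ of $X$.

Iglesias, Olsson and Valtonen \"Ornhag \cite{source} proved that, for non-decreasing weights, the minimum of the first term over all factorizations of $BC^T$ is its weighted nuclear norm. They apply Levenberg-Marquardt to two models. In the \emph{projective model} $X=BC^T$, with $B\in\R^{3F\times r}$ and $C\in\R^{P\times r}$. The choice $r=4$, $a=0$ is the problem of \cite{pose}. In the \emph{non-rigid model} the rotations $R_f$ are given and
\begin{equation}
X_f=R_f\sum_{i=1}^K B_{fi}S_i+t_f\one^T.
\label{eq:nonrigid}
\end{equation}
The basis shape $S_i\in\R^{3\times P}$ is the column $C_i\in\R^{3P}$ reshaped, and the translations $t_f$ are also unknown. The experiments with this model use $K=2$, with $\eta=1$ for orthographic data and $\eta=0.05$ for perspective data.

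It is pointed out in \cite{source} that these objectives may have local minima. On the other hand pOSE is valued for its wide basin of convergence, and it is a standard tool for reconstruction without initialization \cite{pose,weber,survey}. With complete tracks and $\eta=1$ the projective model is even solved by one SVD \cite{tomasi,gu}. It is therefore natural to ask whether \eqref{eq:obj} can be minimized globally when the tracks are complete.

In this paper we answer the question for both models and all $\eta$. (The value $\eta=0$ is trivial, since $X=0$ is then optimal.) All data are rational and $L$ denotes their total bit length. The \emph{decision problem} asks whether some point has objective value at most a given rational $\lambda$.

\subsection{Related Work and Contributions}
Nist\'er, Kahl and Stew\'enius \cite{nister} showed that structure from motion is NP-hard when observations may be missing. Gillis and Glineur \cite{gillis} proved the same for rank one approximation with missing entries or with weights. In their weighted instances the zeros of a binary matrix carry a weight that grows with the size of the matrix. Neither device is available in \eqref{eq:pose}. Binary measurements do turn pOSE into a weighted problem of this type, but the ratio of the two weights is the constant $1/\eta$, which can be arbitrarily close to one.

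On the positive side, Dai, Li and He \cite{dai} estimate orthographic non-rigid shape with the nuclear norm. This is a convex problem as long as the weights are equal and the rank is not constrained. Unequal weights improve the reconstructions \cite{kumar} but destroy convexity. Landscape guarantees such as \cite{olsson,mcrae} assume restricted isometry type conditions. These fail for orthographic projection, since moving the points of one frame along the viewing direction is an invisible rank one change. For entrywise weights of low rank there are approximation schemes, based on sketching and polynomial system solving, with $1/\varepsilon$ in the exponent \cite{rsw,ban}.

Our contributions are the following.
\begin{itemize}
\item For each fixed $0<\eta<1$ both models are strongly NP-hard, for every $K\geq1$ and $r\geq2$ (Theorem~\ref{thm:hard}). A sublevel set can have $2^{L^{\Omega(1)}}$ connected components (Corollary~\ref{cor:basins}). To our knowledge this is the first hardness result for pOSE with complete tracks.
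\item For $\eta=1$ the non-rigid model is solvable in time $L^{O(K^2)}$, and no sublevel set has more than $L^{O(K^2)}$ components (Theorem~\ref{thm:easy}).
\item Under the Exponential Time Hypothesis (ETH) this exponent cannot be improved by more than a constant factor, even for scenes with only $3K$ points (Theorem~\ref{thm:eth}).
\end{itemize}

The upper bound is a short application of a theorem of Grigoriev and Pasechnik \cite{gp}, which extends work of Barvinok \cite{barvinok}. Most of our work is in the two lower bounds. The first encodes the Motzkin-Straus form \cite{ms} as a quartic on the sphere, a formulation used by Nesterov \cite{nesterov}. The second starts from the $d$-SUM problem, whose hardness under ETH is known from \cite{pw}.

\section{Perspective Cameras}
In this section we fix a rational $\eta\in(0,1)$, the number $K\geq1$ and the weights. We set $\theta=1-\eta$ and $r=K+1$ and treat both models with one construction. All rotations are $R_f=I$, and $m_{fj}=(w_{fj},0)$ with $w_f\in\{0,1\}^P$.

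We start by eliminating the depths. Consider a frame with data $w$, let $D_w=\mathrm{diag}(w)$ and let $u,u',z$ be the rows of $X_f$. The frame contributes
\begin{equation}
\theta\|u-D_wz\|^2+\eta\|u-w\|^2+\|u'\|^2\ \geq\ u^T(I-\theta D_w)u-2\eta w^Tu+\eta\|w\|^2,
\label{eq:binary}
\end{equation}
with equality if $z=u$ and $u'=0$. Let $V\subset\R^P$ have dimension $r$ and let the columns of $Y$ be an orthonormal basis of $V$. Minimizing the right hand side over $u\in V$ and summing over the frames gives
\begin{equation}
e(V)=\sum_f \eta\|w_f\|^2-\eta^2w_f^TY(I-\theta Y^TD_{w_f}Y)^{-1}Y^Tw_f.
\label{eq:eV}
\end{equation}
The inverse has norm at most $1/\eta$, so the minimizers satisfy $\|u_f\|\leq\|w_f\|$.

By the \emph{span} of a point in parameter space we mean the column space of $C$ in the projective model. In the non-rigid model we mean the span of $\one$ and the first rows of the $S_i$. In both cases it has dimension at most $r$ and contains every $u_f$.

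\begin{lemma}\label{lem:subspace}
Repeat each frame $h^2$ times, where $h$ is a sufficiently large constant multiple of $FP$. In both models, a point whose span lies in $V$ has objective value at least $h^2e(V)$. If $\one\in V$, some point with span $V$ has objective value at most $h^2(e(V)+1)$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:binary}. For the second we take $C=Y$ in the projective model. In the non-rigid model we take $S_i=(1,0,1)^Ty_i^T$, where the $y_i$ are an orthonormal basis of $V\cap\one^\perp$, and we take $t_f$ parallel to $(1,0,1)^T$. In both cases the coefficients can be chosen so that $X_f$ has rows $u_f,0,u_f$, and before repetition $\|B\|_F^2+\|C\|_F^2=O(FP)$. After repetition we divide $B$ and multiply $C$ by $\sqrt h$. The regularizer is then $O(hFP)$, which is at most $h^2$. \qed
\end{proof}

It remains to show that minimizing $e$ is hard. We will use sparse frames. To leading order \eqref{eq:eV} is then an eigenvalue problem, which we design to have a sphere of solutions. The next order selects among them.

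\subsection{Profiles and Cliques}
Let $A$ be the adjacency matrix of a $d$-regular graph with $n\geq2$ vertices and clique number $\omega$. Computing $\omega$ is NP-hard, since the independent set problem is NP-hard for cubic graphs \cite[GT20]{gj}. The Motzkin-Straus theorem \cite{ms} states that
\begin{equation}
\max_{\|x\|=1}\sum_{i,j}A_{ij}x_i^2x_j^2=1-1/\omega.
\label{eq:ms}
\end{equation}

Our points will come in $2n$ \emph{main types} $(j,\pm)$ and $K-1$ \emph{extra types}. A \emph{profile} is a non-negative integer vector indexed by the types. For each vertex $i$ and sign $s=\pm1$ we use the profile
\begin{equation}
\pi^{i,s}_{(j,\pm)}=n+A_{ij}\pm sn\delta_{ij},
\end{equation}
which is zero on the extra types. For each extra type we use $3n$ times its coordinate vector. Let $\Sigma=\sum_\pi\pi\pi^T$, with the sum over all these profiles.

On the extra types $\Sigma$ is $9n^2I$. On the main types it acts on vectors $(x,-x)$ as $4n^2I$, and on vectors $(x,x)$ as $4(n\one\one^T+A)^2$. The last matrix has the eigenvalue $4(n^2+d)^2$ on $\one$, and its other eigenvalues are at most $4d^2\leq4(n-1)^2$. Thus exactly $r-1$ eigenvalues of $\Sigma$ exceed $4n^2$, and every eigenvalue other than $4n^2$ differs from it by at least one.

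Let $\Lambda$ be the sum of the $r$ largest eigenvalues. For a unit vector $x\in\R^n$ let $Q_x$ be the orthogonal projection onto the span of the extra coordinate vectors, the all-ones vector and $(x,-x)$. It has rank $r$ and $\tr(Q_x\Sigma)=\Lambda$. With $\mu=n+d/n$ we have
\[
(Q_x\pi^{i,s})_{(j,\pm)}=\mu\pm snx_ix_j.
\]
Letting $\iota$ run over the types and summing over both signs we obtain
\begin{align}
\Psi(x)&:=\sum_\pi\sum_\iota\pi_\iota(Q_x\pi)_\iota^2 \nonumber\\
&=27(K-1)n^3+4\sum_{i,j}(n+A_{ij})(\mu^2+n^2x_i^2x_j^2)+8\mu n^2\nonumber\\
&=\Psi_0+4n^2\sum_{i,j}A_{ij}x_i^2x_j^2,
\label{eq:psi}
\end{align}
where $\Psi_0=27(K-1)n^3+4n^2\mu^3+4n^3+8\mu n^2$ does not depend on $x$.

\subsection{From Profiles to Images}
Let $q>3n$ be a prime. The points are the pairs $(\iota,y)$, where $\iota$ is a type and $y\in\mathbb F_q^4$. For each profile $\pi$ and each $(\alpha,\beta)\in\mathbb F_q^4\times\mathbb F_q$ we create the frame
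\begin{equation}
w_{(\iota,y)}=1\quad\Longleftrightarrow\quad\alpha^Ty+\beta\in\{1,\dots,\pi_\iota\}.
\label{eq:frames}
\end{equation}
Define the isometry $J$ by $(J\pi)_{(\iota,y)}=\pi_\iota/q^2$, and let $V_x$ be the range of $JQ_x$. Note that $\one\in V_x$. Writing $\E$ for the average over $(\alpha,\beta)$, equation \eqref{eq:eV} becomes
\begin{equation}
e(V)=\eta\sum_f\|w_f\|^2-\eta^2q^7G(V),\qquad G(V)=\sum_\pi\E\,b^T(I-\theta H)^{-1}b,
\label{eq:G}
\end{equation}
where $b=Y^Tw/q$ and $H=Y^TD_wY$.

In the rest of this section the constants in $O(\cdot)$ are bounded by a polynomial in $n$ and do not depend on $q$, $V$ or $x$. The distance between two subspaces is the norm of the difference of their orthogonal projections.

\begin{lemma}\label{lem:expansion}
For every unit vector $x$ we have $G(V_x)=\Lambda+\theta\Psi(x)/q+O(q^{-3/2})$. If $G(V)\geq\Lambda-1/q$, then there is a unit vector $x$ such that $V$ is within $O(q^{-1/2})$ of $V_x$ and $G(V)\leq\Lambda+\theta\Psi(x)/q+O(q^{-3/2})$.
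\end{lemma}
\begin{proof}
Fix a profile. Since $\E w_{(\iota,y)}=\pi_\iota/q$ we have
\[
\bar b:=\E b=Y^TJ\pi,\qquad \E H=q^{-1}Y^TD_\pi Y,
\]
where $D_\pi$ is diagonal with entry $\pi_\iota$ at $(\iota,y)$. The values $\alpha^Ty+\beta$ at different $y$ are pairwise independent. The covariance matrix of $w$ therefore has one diagonal block for each $y$, of trace at most $\sum_\iota\pi_\iota/q$. It follows that $\E\|b-\bar b\|^2=O(q^{-3})$. Since $\|(I-\theta H)^{-1}\|\leq1/\eta$, replacing $b$ by $\bar b$ changes $G$ by $O(q^{-3/2})$.

Moreover $0\preceq H\preceq I$, which gives $0\preceq(I-\theta H)^{-1}-I-\theta H\preceq H^2/\eta$. With $Q=YY^T$ we thus have, for every $V$,
\begin{equation}
G(V)=\tr(QJ\Sigma J^T)+\frac\theta q\sum_\pi(QJ\pi)^TD_\pi(QJ\pi)+O\Big(q^{-3/2}+\max_\pi\|\E H^2\|\Big).
\label{eq:expansion}
\end{equation}

Suppose that $G(V)\geq\Lambda-1/q$. Since $H^2\preceq H$, all terms in \eqref{eq:expansion} after the first are $O(1/q)$. Let $Q_+$ and $Q_-$ be the spectral projections of $J\Sigma J^T$ for the eigenvalues above and below $4n^2$. The gaps in the spectrum give
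\[
\tr(Q_+(I-Q))+\tr(Q_-Q)\leq\Lambda-\tr(QJ\Sigma J^T)=O(1/q).
\]
By the first trace, each unit vector in the range of $Q_+$ is within $O(q^{-1/2})$ of $V$. This range has dimension $r-1$, so $V$ contains a unit vector orthogonal to it. By the second trace that vector is within $O(q^{-1/2})$ of $J(x,-x)/\sqrt2$ for some unit $x$. As $V$ and $V_x$ have the same dimension, they are within $O(q^{-1/2})$ of each other.

Now let $V$ be any subspace within $O(q^{-1/2})$ of $V_x$. If $\alpha\neq0$, the frame \eqref{eq:frames} is one on exactly a fraction $\pi_\iota/q$ of the points of type $\iota$. Hence $\|D_wJ\|=O(q^{-1/2})$ and $\|H\|=\|D_wQ\|^2=O(1/q)$. The case $\alpha=0$ has probability $q^{-4}$, so $\|\E H^2\|=O(q^{-2})$. Replacing $Q$ by $JQ_xJ^T$ in the second term of \eqref{eq:expansion} turns it into $\theta\Psi(x)/q$, with an error $O(q^{-3/2})$. The first term is at most $\Lambda$, with equality for $V=V_x$. Both claims follow. \qed
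\end{proof}

Combining the lemma with \eqref{eq:ms} and \eqref{eq:psi} gives
\begin{equation}
\max_VG(V)=\Lambda+\frac\theta q\big(\Psi_0+4n^2(1-1/\omega)\big)+O(q^{-3/2}),
\label{eq:maxG}
\end{equation}
and the same formula holds if $V$ is required to contain $\one$. The values of $4n^2(1-1/\omega)$ for different $\omega\leq n$ are at least $4$ apart. We can choose a prime $q$, polynomial in $n$, for which the error term is below $\theta/q$. The additive one in Lemma~\ref{lem:subspace} corresponds to only $O(q^{-7})$ in $G$. Thresholds halfway between the possible values therefore determine $\omega$.

The instance has polynomially many frames and points, and its entries are zeros and ones. Its optimal value is polynomially bounded, so the gap is also an inverse polynomial fraction of that value. We have proved the following.

\begin{theorem}\label{thm:hard}
Fix a rational $\eta\in(0,1)$ and any non-negative weights. With complete tracks, the decision problem for \eqref{eq:obj} is strongly NP-hard in the non-rigid model for each $K\geq1$, and in the projective model for each $r\geq2$. For some constant $c$ it is also NP-hard to approximate the optimal value within a factor $1+L^{-c}$.
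\end{theorem}

The construction also gives an unconditional statement about the landscape.

\begin{corollary}\label{cor:basins}
In each case of Theorem~\ref{thm:hard} there are instances of size polynomial in $n$ for which a sublevel set of the objective has at least $2^{n-1}$ connected components.
\end{corollary}
\begin{proof}
For the complete graph, $\sum A_{ij}x_i^2x_j^2=1-1/n-\sum_i(x_i^2-1/n)^2$. Its maximizers $x\in\{\pm n^{-1/2}\}^n$ give $2^{n-1}$ subspaces $V_x$ whose mutual distances are at least $n^{-1/2}$. Take the level $h^2(\max e(V_x)+1)$, with the maximum over these subspaces. By Lemma~\ref{lem:subspace} each of them is the span of a point in the sublevel set.

Conversely, let an $r$-dimensional $V$ contain the span of a point in this set. By Lemmas~\ref{lem:subspace} and~\ref{lem:expansion} it is within $O(q^{-1/4})$ of one of the $2^{n-1}$ subspaces. The span must have dimension $r$, since otherwise we could choose $V$ to contain a unit vector orthogonal to the range of $J$. The span therefore varies continuously on the sublevel set. For a large enough $q$, polynomial in $n$, it cannot pass from one neighbourhood to another. \qed
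\end{proof}

\section{Orthographic Cameras}
We now let $\eta=1$ in the non-rigid model. The depths no longer enter \eqref{eq:pose}, so from here on $R_f\in\R^{2\times3}$ and $t_f\in\R^2$ denote the first two rows only. Let $M_f\in\R^{2\times P}$ hold the observations of frame $f$, and let $M$ stack these blocks. As in \cite{source}, let $\Pi$ stack the blocks $[B_{f1}R_f\ \cdots\ B_{fK}R_f\ \ t_f]$, and let $\hat S$ stack $S_1,\dots,S_K$ and $\one^T$. Then $\ell=\|\Pi\hat S-M\|_F^2$. An SVD does not solve this problem, because of the structure of $\Pi$. However, expanding the square shows that the objective equals
\begin{equation}
\langle\Pi^T\Pi,\hat S\hat S^T\rangle+\Big(\sum_ia_i\frac{\|B_i\|^2+\|C_i\|^2}2-2\langle M,\Pi\hat S\rangle+\|M\|_F^2\Big).
\label{eq:few}
\end{equation}
The expression in parentheses is one quadratic polynomial in the unknowns. This is where the bilinear form of the weighted nuclear norm is needed. The entries of the two symmetric matrices of order $3K+1$ are also quadratic. The objective is thus a function of a number of quadratics that is independent of $F$ and $P$. For $\eta<1$ this factorization is lost, since terms such as $\|m_{fj}\|^2z_{fj}^2$ have a separate coefficient for each frame and point.

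We use the following result \cite[Theorem 1.2 and Corollary 1.4]{gp}. Let $g_1,\dots,g_k$ be integer polynomials of degree at most two in $N$ variables, and let $p$ be an integer polynomial of degree at most $D$. The real zero set of $p(g_1,\dots,g_k)$ has at most $(DN)^{O(k)}$ connected components. A set of algebraic points meeting each component can be computed with $(DN)^{O(k)}$ arithmetic operations, on integers whose bit size is at most $(DN)^{O(k)}$ times that of the input.

Add $s^2-\lambda$ inside the parentheses of \eqref{eq:few}, where $s$ is a new variable, and clear denominators. The zero set of the result projects onto the sublevel set at $\lambda$. The cited theorem applies with $D=2$, $k=(3K+1)(3K+2)+1$ and $N=O(K(F+P))$. The optimal value lies in $[0,\|M\|_F^2]$ and can be located by bisection. We summarize this as follows.

\begin{theorem}\label{thm:easy}
Let $\eta=1$ in the non-rigid model with complete tracks. For arbitrary rotations, observations and non-negative weights, the decision problem can be solved exactly in time $L^{O(K^2)}$. A point whose value is within $2^{-b}$ of the infimum can be computed in time $L^{O(K^2)}b^{O(1)}$. Every sublevel set has at most $L^{O(K^2)}$ connected components.
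\end{theorem}

For non-decreasing weights the equivalence in \cite{source} shows that this also solves the original weighted nuclear norm problem over all matrices $BC^T$ of rank at most $K$.

\section{Optimality of the Exponent}
We continue with $\eta=1$. Fix $k\geq2$ and set $K=4k$ and $d=k^2+3k$. We will encode the following problem: given sets of integers $\mathcal L_1,\dots,\mathcal L_d$, decide whether there are $v_i\in\mathcal L_i$ with $\sum_iv_i=0$. The idea is that a space of $K$ shapes can contain an invisible shape for each viewing direction on a curve. Small changes of the space move this curve with $d-1$ degrees of freedom, and we reward the curve for passing through prescribed directions.

We first ignore weights and translations. The problem is then to minimize
\begin{equation}
e(U)=\sum_f\dist(M_f,R_fU)^2
\end{equation}
over spaces $U$ of shapes with $\dim U\leq K$.

\subsection{A Curve of Singular Views}
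Define the index sets
\[
\mathcal E=\{0,\dots,k-1\}\cup\{jk-1:2\leq j\leq k+1\},\qquad\mathcal G=\mathcal E+\{0,1,k\}.
\]
The set $\mathcal G$ consists of $0,\dots,2k-1$ and the numbers $jk$ and $(j+1)k-1$ for $2\leq j\leq k+1$. Hence $|\mathcal E|=2k$ and $|\mathcal G|=K$. For $c\in\R^{\mathcal G}$ let $T_0c\in\R^{3\times\mathcal E}$ be the shape whose point $l$ is $(c_l,c_{l+1},c_{l+k})^T$.

A camera $R$ with viewing direction $(1,x,y)$ has the same kernel as
\[
N_{x,y}=\begin{pmatrix}-x&1&0\\-y&0&1\end{pmatrix},
\]
and $\|RS\|_F\leq\|N_{x,y}S\|_F\leq\sqrt{1+x^2+y^2}\,\|RS\|_F$. The $K$ entries of $N_{x,y}T_0c$ are $c_{l+1}-xc_l$ and $c_{l+k}-yc_l$ for $l\in\mathcal E$. If we omit $c_k-yc_0$, then each non-zero element of $\mathcal G$ occurs exactly once as the larger index. These $K-1$ entries and $c_0$ therefore determine $c$ through a unit triangular system.

For $Z\in\R^{2\times\mathcal E}$ let $\nu_x(Z)=\sum_{l=0}^{k-1}x^{k-1-l}Z_{1l}-Z_{20}$. A telescoping sum gives
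\begin{equation}
\nu_x(N_{x,y}T_0c)=(y-x^k)c_0.
\label{eq:tele}
\end{equation}
Thus $N_{x,y}T_0$ is invertible when $y\neq x^k$. On the curve $y=x^k$ we write $N_x=N_{x,x^k}$. The kernel of $N_xT_0$ is spanned by $\kappa(x)=(x^g)_{g\in\mathcal G}$, and its range is the kernel of $\nu_x$. The first order effect of replacing $T_0$ by $T_0+\Delta$ is described by the polynomial
\[
p_\Delta(x)=\nu_x(N_x\Delta\kappa(x)).
\]

\begin{lemma}\label{lem:values}
Let $\beta_i=(-1)^i\binom{d-1}{i-1}$. As $\Delta$ ranges over the linear maps $\R^{\mathcal G}\to\R^{3\times\mathcal E}$, the vector $(\beta_ip_\Delta(i))_{i=1}^d$ ranges over exactly the vectors with sum zero.
\end{lemma}
\begin{proof}
For a fixed shape $S$ the terms of degree $k$ cancel, and
\[
\nu_x(N_xS)=\sum_{l=0}^{k-1}x^{k-1-l}S_{2l}-\sum_{l=1}^{k-1}x^{k-l}S_{1l}-S_{30}.
\]
This is an arbitrary polynomial of degree less than $k$. The $p_\Delta$ therefore form the span of the monomials $x^{g+l}$ with $g\in\mathcal G$ and $0\leq l<k$. Consecutive elements of $\mathcal G$ differ by less than $k$ and $\max\mathcal G=k^2+2k-1$, so this is the space of polynomials of degree at most $d-2$. Their values at $1,\dots,d$ satisfy exactly one relation, the vanishing of the finite difference of order $d-1$. \qed
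\end{proof}

\subsection{Anchor Frames and Test Frames}
Let $\tau>0$ be a small rational number. The constants in $O(\cdot)$ may now depend on $k$, and polynomially on $\sum_i|\mathcal L_i|$ and on the largest absolute value in the sets.

We use $2k$ \emph{main points}, indexed by $\mathcal E$, and $K$ \emph{markers}, indexed by $\mathcal G$. With $\mathbf u=(0,1,0)^T$ and a linear map $T:\R^{\mathcal G}\to\R^{3\times\mathcal E}$, define the shapes
\[
\Phi_Tc=[\,\tau^{-4}Tc\quad \mathbf uc^T\,].
\]
The markers make the coefficients $c$ visible. There are two kinds of frames.

The \emph{anchor frames} use the cameras
\[
R_\pm=\begin{pmatrix}0&1&0\\\mp4/5&0&3/5\end{pmatrix}.
\]
For each sign and each coordinate vector $\mathbf e_g$ of $\R^{\mathcal G}$ we observe $\tau^{-2}R_\pm\Phi_{T_0}\mathbf e_g$. The viewing directions $(1,0,\pm4/3)$ are off the curve, so both maps $R_\pm T_0$ are invertible.

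There is one \emph{test frame} $(i,v)$ for each $i$ and each $v\in\mathcal L_i$. Its camera $R$ has a viewing direction $(1,x,y)$ with
\begin{equation}
|x-i|\leq\tau^6,\qquad|y-i^k+\tau^3v/\beta_i|\leq\tau^6.
\label{eq:test}
\end{equation}
The tolerance allows a rational rotation of polynomial bit size: stereographic projection gives a rational unit direction, and a Householder reflection completes it to an orthonormal basis. We observe $R\,[\,0\ \ \mathbf u\kappa(i)^T]$, whose squared norm is $\rho_i+O(\tau^3)$ with
\[
\rho_i=\frac{1+i^{2k}}{1+i^2+i^{2k}}\|\kappa(i)\|^2\geq1.
\]
Finally let $e_0=\sum_i(|\mathcal L_i|-1)\rho_i$.

\begin{lemma}\label{lem:yes}
If there are $v_i\in\mathcal L_i$ with sum zero, then $e(U)\leq e_0+O(\tau)$ for some $U$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:values} there is a $\Delta=O(\tau^3)$ with $p_\Delta(i)=\tau^3v_i/\beta_i$ for all $i$. Let $T=T_0+\Delta$ and let $U$ be the range of $\Phi_T$.

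In an anchor frame take $c=(R_\pm T)^{-1}R_\pm T_0\mathbf e_g=\mathbf e_g+O(\tau^3)$. The shape $\tau^{-2}\Phi_Tc$ fits the main points exactly and the markers up to $O(\tau)$.

In the test frame $(i,v_i)$ let $Z=N_{x,y}T\kappa(i)$. Since $N_iT_0\kappa(i)=0$ we have $Z=O(\tau^3)$. By \eqref{eq:tele} and \eqref{eq:test},
\[
\nu_i(Z)=(y-x^k)+p_\Delta(i)+O(\tau^6)=O(\tau^6).
\]
The range of $N_iT_0$ is the kernel of $\nu_i$, so $Z=N_iT_0c'+O(\tau^6)$ for some $c'=O(\tau^3)$. Then $c=\kappa(i)-c'$ satisfies $N_{x,y}Tc=O(\tau^6)$, and $\Phi_Tc$ fits the frame up to $O(\tau^2)$. In the remaining test frames we use the zero shape. \qed
\end{proof}

\begin{lemma}\label{lem:no}
If there are no $v_i\in\mathcal L_i$ with sum zero, then $e(U)\geq e_0+1-O(\tau)$ for every $U$.
\end{lemma}
\begin{proof}
We may assume that $e(U)\leq e_0+1=O(1)$. Multiply the best fitting shapes of the anchor frames by $\tau^2$. This gives linear maps $\Phi_\pm:\R^{\mathcal G}\to U$ with $R_\pm(\Phi_\pm-\Phi_{T_0})=O(\tau^2)$.

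Let $\chi:U\to\R^{\mathcal G}$ return the second coordinates of the markers. Both cameras see these coordinates, so $\chi\Phi_\pm=I+O(\tau^2)$. Since $\dim U\leq K$ the map $\chi$ is bijective. Its inverse satisfies $\Phi=\Phi_\pm(I+O(\tau^2))$ for both signs. Write $\Phi c=[\,\tau^{-4}Tc\ \ Wc\,]$. The two cameras have no common kernel, so comparing the blocks separately gives
\[
\Delta:=T-T_0=O(\tau^2),\qquad Wc=\mathbf uc^T+O(\tau^2\|c\|).
\]
Let $s_i=\tau^{-3}\beta_ip_\Delta(i)$. By Lemma~\ref{lem:values} these numbers have sum zero.

Let $\Phi c$ be a best fitting shape for the test frame $(i,v)$. Its image is an orthogonal projection of the observation and has norm $O(1)$. The markers then give $c=O(1)$, and the main points give $N_{x,y}Tc=O(\tau^4)$. It follows that $N_iT_0c=O(\tau^2)$, and the triangular system yields $c=c_0\kappa(i)+O(\tau^2)$. Applying $\nu_x$ to $N_{x,y}Tc$ and using \eqref{eq:tele} we get
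\[
c_0\big(y-x^k+p_\Delta(i)\big)=O(\tau^4),\quad\text{and hence}\quad c_0(s_i-v)=O(\tau).
\]
If $|s_i-v|\geq1/(2d)$ this forces $c=O(\tau)$, and the markers alone contribute $\rho_i-O(\tau)$ to $e(U)$.

Each $\mathcal L_i$ has at most one element with $|s_i-v|<1/(2d)$. If every set had one, their sum would be an integer of absolute value below $1/2$, contrary to the assumption. Hence some set has none, and $e(U)\geq e_0+\min_i\rho_i-O(\tau)$. \qed
\end{proof}

We choose $\tau$ so that both error terms are below $1/4$. To restore the translations we replace each $M_f$ by $[M_f\ \ {-M_f}]$, which gives $12k=3K$ points. For any shape $[S'\ S'']$,
\[
\|RS'+t\one^T-M_f\|_F^2+\|RS''+t\one^T+M_f\|_F^2\geq2\|R(S'-S'')/2-M_f\|_F^2,
\]
with equality if $S''=-S'$ and $t=0$. The infimum of the data term is therefore $2\inf_Ue(U)$.

To restore the weights we multiply all observations by $h$. The data term scales by $h^2$. The factors in Lemma~\ref{lem:yes} have entries $O(\tau^{-4})$, so after scaling both by $\sqrt h$ their regularizer is $O(h\tau^{-8})$. With $h=\tau^{-9}$ and $\tau$ small, the threshold $\lambda=h^2(2e_0+1)$ separates the two cases for any fixed weights.

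By the sparsification lemma \cite{ipz} and the textbook reduction from 3-SAT, ETH gives a constant $\delta>0$ such that Subset Sum with $n$ integers of $O(n)$ bits cannot be solved in time $2^{\delta n}n^{O(1)}$. Split the integers evenly into $d$ groups, let $\mathcal L_i$ be the set of subset sums of group $i$, and subtract the target from the elements of $\mathcal L_1$. We can take $\log(1/\tau)=O(n)$, so our instance has size $L\leq2^{n/d}n^{O(1)}$ and is built within the same time bound. As $K^2\leq16d$, an algorithm with running time $O(L^{cK^2})$ would solve Subset Sum in time $2^{\max(16c,1/d)n}n^{O(1)}$. Taking $c=\delta/16$ and $d\geq1/\delta$ gives our last result.

\begin{theorem}\label{thm:eth}
Assume ETH. There is an absolute constant $c>0$ such that the following holds for every sufficiently large $K$ divisible by four and all fixed non-negative weights. The decision problem for the non-rigid model with $\eta=1$, complete tracks and $P=3K$ points cannot be solved in time $O(L^{cK^2})$.
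\end{theorem}

\section{Conclusions}
With complete tracks, the objectives of \cite{source} are globally solvable in polynomial time for orthographic cameras and a fixed number of basis shapes. The exponent is of order $K^2$, which is optimal under ETH. Any fixed non-trivial mixture with the object space error makes them NP-hard and allows exponentially many separate basins, for all weights.

These are worst-case statements, and we report no experiments. The algorithm of Theorem~\ref{thm:easy} is not a practical replacement for Levenberg-Marquardt. The hard instances have large residuals, so they are consistent with the good behaviour of pOSE on real sequences. They show that, unless P${}={}$NP, a guarantee of efficient global convergence must assume more about the data than that it is complete. Whether small image noise is a sufficient assumption remains open.

\end{document}
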